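# $k$-Nearest Neighbour Classification with Randomly Rotated Quasinorms

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell^p$ quasinorms with $0<p<1$ are often used as distances for the $k$-nearest neighbour ($k$-NN) classifier. They lack the covering property on which the consistency theory of $k$-NN rests, and in dimension two or more $k$-NN with such a distance is not universally consistent. We prove that one random rotation of the data, which may be arbitrarily close to the identity, restores universal consistency.

We first prove a weak type $(1,1)$ maximal inequality, averaged over rotations, for arbitrary finite measures on $\mathbb R^d$ and all sets of bounded eccentricity that are closed under shrinking coordinates. It follows that, for every such measure and every integrable function, the Lebesgue–Besicovitch differentiation theorem holds along these sets in almost every orthonormal basis. We then deduce the universal consistency of randomly rotated $k$-NN for every bounded family of coordinatewise monotone distances, even when the distance depends on the query and the sample points. We show that the rotation, the monotonicity and the boundedness are all needed. Finally, in a scale of distances joining $\ell^1$ to the quasinorms, we determine exactly when the unrotated rule is universally consistent.

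# 1. An Introduction to $k$-NN with Quasinorms

In this chapter we describe the problem and our results, and then give the definitions.

## 1.1 An Informal Introduction

Stone [16] proved that $k$-NN with the Euclidean norm is universally consistent. Hatko [8] extended this to sequences of random norms and of uniformly locally Lipschitz distances. Some useful distances lie outside his theory, notably the $\ell^p$ quasinorms with $0<p<1$, which were advocated in [1]. In his experiments on Higgs boson data, $\ell^{1/4}$ gave an accuracy of 77.2%, against 72.1% for the Euclidean norm. He showed that Stone's cone argument fails for $\ell^{1/2}$, left consistency for quasinorms open, and proposed looking for a proof through the Lebesgue–Besicovitch differentiation theorem ([8], Section 3.6 and Chapter 7).

For a fixed metric the picture is now complete. In a complete separable metric space, three conditions are equivalent: universal consistency of $k$-NN, the differentiation theorem for all measures, and $\sigma$-finite Nagata dimension. This is due to Preiss [15], Cérou and Guyader [2], and Pestov [14]; see also [3]. Le Donne and Rigot ([10], Lemma 3.2) showed that the underlying covering property fails for $\ell^p$ in the plane when $p<1$. Morse's covering theorem [12] does not apply either, since it requires sets that are star-shaped with respect to a ball, and $\ell^p$ balls have cusps. These results lead to a negative answer: with $\ell^p$, or with any fixed rotation of it, there is a distribution for which $k$-NN is inconsistent.

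We show that the answer becomes positive when the distribution is fixed first. Our results are the following.

- For every finite measure and every integrable function, almost every rotation makes the differentiation theorem true, simultaneously for the balls of all coordinatewise monotone quasinorms (Theorems 2.2.1 and 2.2.2). No convexity, smoothness or doubling is assumed.
- For every distribution, almost every rotation makes $k$-NN consistent, simultaneously for all these distances and in particular for all $0<p\le\infty$ (Theorem 3.1.2). Thus the randomly rotated rule is universally consistent, although for $p<1$ none of the rules it chooses among is. The distance may also be selected using the sample points (Theorem 3.2.2).
- Without a rotation, consistency extends strictly beyond Lipschitz distances, up to a sharp threshold that is reached before any $\ell^p$ with $p<1$ (Theorem 4.3.1).

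Rotations do not always help in differentiation theory. For Lebesgue measure and rectangles of unbounded eccentricity, Marstrand [11] found an integrable function for which every choice of axes fails.

## 1.2 Definitions

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed Euclidean ball and $\operatorname{vol}$ for Lebesgue measure. Inequalities between vectors hold in every coordinate. The letter $C$ denotes constants that depend only on $d$. A *rotation* is an element of $O(d)$, and "almost every" and "uniformly random" refer to the Haar probability measure.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid in $\mathbb R^d\times\{0,1\}$. We let $\mu$ be the law of $X$, $\eta(x)=\mathbb P(Y=1\mid X=x)$ the regression function, and $\ell^*$ the Bayes error.

A *distance* is an even Borel function $\rho:\mathbb R^d\to[0,\infty)$ that vanishes exactly at $0$. In $k$-NN with $\rho\circ Q$, we order the sample by $\rho(Q(X_i-X))$. Ties go to the point with the smaller $U_i$, where the $U_i$ are iid uniform on $[0,1]$ and independent of everything else. The weight $W_{ni}$ is $1/k$ for the first $k$ points and zero otherwise, and we predict $1$ when $\eta_n(X)=\sum_iW_{ni}Y_i\ge1/2$. We always assume that $k=k_n\to\infty$ and $k/n\to0$, and that random choices of a distance are jointly measurable.

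Let $L_n$ be the error probability given everything except $(X,Y)$. The rule is *consistent* if $L_n\to\ell^*$ in probability, and *strongly consistent* if $L_n\to\ell^*$ almost surely. We add the word *universally* if this holds for every distribution. We will use the standard inequality ([7], Theorem 2.2)
$$0\le L_n-\ell^*\le2\int|\eta_n-\eta|\,d\mu. \tag{1.1}$$

**Definition 1.2.1.** A set $K\subseteq\mathbb R^d$ is *solid* if $u\in K$ whenever $v\in K$ and $|u_i|\le|v_i|$ for all $i$. For $0<\kappa\le1$, a solid Borel set $K$ is *$\kappa$-regular* if $B(0,\kappa r)\subseteq K\subseteq B(0,r)$ for some $r>0$.

**Definition 1.2.2.** A distance $\rho$ is *monotone* if $\rho(u)\le\rho(v)$ whenever $|u_i|\le|v_i|$ for all $i$. A family $\mathcal F$ of distances is *bounded*, with constant $\kappa\in(0,1]$, if for every $\rho\in\mathcal F$,
$$\|u\|<\kappa\min\{\|v\|,1\}\quad\Longrightarrow\quad\rho(u)<\rho(v). \tag{1.2}$$

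**Example 1.2.3.** A family that lies between two fixed norms is bounded. This covers the following monotone distances.

1. All $\ell^p$ distances with $p_0\le p\le\infty$, for any $p_0>0$, with coordinate weights in a fixed compact subset of $(0,\infty)$.
2. Any one monotone quasinorm $\rho$, since $\min_i\rho(e_i)\|u\|_\infty\le\rho(u)\le\rho(1,\dots,1)\|u\|_\infty$.

Homogeneity is not required. If $f$ is increasing, $f(0)=0$, and $d\,f(ct)<f(t)$ for some $c\in(0,1)$ and all $0<t\le1$, then $\sum_if(|u_i|)$ satisfies (1.2) with $\kappa=c/\sqrt d$.

# 2. Differentiation of Measures after a Random Rotation

In this chapter we prove the maximal inequality and the differentiation theorem.

The arguments of Stone and Besicovitch use the following fact. If two balls reach a point $y$ and their centres lie in one narrow cone at $y$, then the nearer centre lies in the other ball. For solid sets and orthants this remains true when the distances to $y$ are very different, unless the farther centre is very close to a coordinate hyperplane through $y$. For fixed centres and a random matrix, that event is unlikely. The difficulty is that the relevant centres and sets are chosen after the matrix is known. We therefore begin with a family of shears, for which a monotonicity property lets us keep these choices fixed on whole boxes of parameters.

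## 2.1 An Estimate for Shears

Throughout this section $\mu$ and $\nu$ are finite measures with finite support, and $0<\kappa\le1$. We write $\mu(x)$ for $\mu(\{x\})$, and set
$$\Gamma=\{w\in\mathbb R^d:\ w_1=\max_i|w_i|>0\}.$$
Fix the last $d-1$ columns of a $d\times d$ matrix, with entries in $[-1,1]$. Let $A_t$ be the matrix completed by the first column $t\in\mathbb R^d$. For $w_1>0$ we have
$$\xi_t(w):=\frac{A_tw}{w_1}=t-\zeta(w),$$
where $\zeta(w)$ does not depend on $t$. We write $u\prec_tv$ if $(v-u)_1>0$ and $A_t(v-u)>0$, and we define
$$H_t(x,y)=\{z:\ 0\prec_tz-y\prec_t\tfrac12(x-y)\},\qquad H_t(x,V)=\bigcup_{y\in V}H_t(x,y).$$
The cone $\{w:0\prec_tw\}$ grows with $t$. Hence
$$H_{t'}(x,V)\subseteq H_t(x,V)\quad\text{whenever }t'\le t. \tag{2.1}$$

Let $x$ be an atom of $\mu$. We call $t\in[-1,1]^d$, or the matrix $A_t$, *heavy for $x$* if there is a nonempty set $U$ of atoms of $\nu$ such that $x-y\in\Gamma$ and $y\prec_tx$ for all $y\in U$, and
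$$\nu(U)>3^{d+1}\mu(H_t(x,U))+\mu(B(x,\kappa r_U)),\qquad r_U=\max_{y\in U}(x-y)_1. \tag{2.2}$$
This is a Borel condition on the whole matrix.

A *tile* is a triple $I=(x,a,R)$. Here $x$ is an atom of $\mu$, $a$ is an integer power of $2$, and $R\subseteq T:=[-2d,2d]^d$ is a product of half-open dyadic intervals, of lengths $h_1,\dots,h_d$. We set $R^+=R+(h_1,\dots,h_d)$. A set $V$ of atoms of $\nu$ is *permitted* for $I$ if, for all $y\in V$, all $t\in R$ and all $i$,
$$x-y\in\Gamma,\qquad a\le(x-y)_1<2a,\qquad2h_i\le\xi_t(x-y)_i\le8h_i, \tag{2.3}$$
and if, for all $t\in R$,
$$\mu(H_t(x,V))\le\nu(V). \tag{2.4}$$
The empty set is always permitted. We choose a permitted set $V_I$ of largest $\nu$-measure, and define the *weight* of $I$ by
$$w_I=\min\left\{1,\frac{\nu(V_I)}{\mu(B(x,\kappa a))}\right\}.$$
We write $x_I$ and $R_I$ for the components of $I$, and discard all tiles of weight zero.

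**Lemma 2.1.1.** *If $t$ is heavy for $x$, then there are finitely many distinct tiles $I$ with $x_I=x$ and $t\in R_I^+$ whose weights sum to at least one.*

*Proof.* Take $U$ as in (2.2). We split $U$ into classes according to the powers of two $a,b_1,\dots,b_d$ for which
$$a\le(x-y)_1<2a,\qquad b_i\le\xi_t(x-y)_i<2b_i.$$
If $z\in H_t(x,y)$, then $\frac12(x-y)\prec_tx-z\prec_tx-y$. Each of the $d+1$ numbers $(x-y)_1$ and $\xi_t(x-y)_i$ is therefore within a factor of two of the corresponding number for $x-z$. So a point $z$ lies in $H_t(x,U')$ for at most $3^{d+1}$ classes $U'$.

It follows that the classes with $\nu(U')<\mu(H_t(x,U'))$ have total $\nu$-measure at most $3^{d+1}\mu(H_t(x,U))$. By (2.2), the remaining classes have total $\nu$-measure greater than $m:=\mu(B(x,\kappa r_U))$.

Let $U'$ be a remaining nonempty class. Put $h_i=b_i/4$, and let $R$ be the dyadic box with these side lengths such that $t\in R^+$. Every $t'\in R$ satisfies $0\le t_i-t_i'\le2h_i$. This gives (2.3) for $U'$, and by (2.1) it also gives (2.4). Since $b_i\le\xi_t(x-y)_i\le d$, we have $R\subseteq T$.

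Thus $U'$ is permitted for the tile $I=(x,a,R)$. As $a\le r_U$, we get $w_I\ge\min\{1,\nu(U')/m\}$. Different classes give different tiles, and the sum of these lower bounds is at least one. ∎

Next we thin out the tiles, by a selection in the style of Córdoba and Fefferman [4]. We use the following consequence of the strong maximal theorem [9]. If $\Omega\subseteq\mathbb R^d$ is measurable, then the union of all axis-parallel boxes $R$ with $\operatorname{vol}(R\cap\Omega)\ge2^{-d-1}\operatorname{vol}R$ has volume at most $C\operatorname{vol}\Omega$.

**Lemma 2.1.2.** *Given a finite family of tiles, let*
$$G_x=\Big\{t:\sum_{I:\,x_I=x}w_I\mathbf 1_{R_I^+}(t)\ge1\Big\}.$$
*There are a subfamily $\mathcal A$ and Borel sets $E_I\subseteq R_I$ for $I\in\mathcal A$, with $\operatorname{vol}E_I\ge\frac12\operatorname{vol}R_I$, such that for every atom $x$ of $\mu$,*
$$F_x:=\sum_{I\in\mathcal A:\,x_I=x}w_I\mathbf 1_{E_I}\le2,\qquad\operatorname{vol}G_x\le C\sum_{I\in\mathcal A:\,x_I=x}w_I\operatorname{vol}R_I.$$

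*Proof.* Fix $x$. We start with $F_x=0$ and examine the tiles with $x_I=x$ one at a time. Let $E_I$ be the part of $R_I$ where the current function $F_x$ is less than one. If $E_I$ has at least half the volume of $R_I$, we accept $I$ and add $w_I\mathbf 1_{E_I}$ to $F_x$. Otherwise we reject $I$. Since $w_I\le1$, we always have $F_x\le2$.

Let $S_x$ be the sum of $w_I\operatorname{vol}R_I$ over the accepted tiles, and let $\Omega=\{F_x\ge1\}$ for the final $F_x$. Then $\operatorname{vol}\Omega\le S_x$. If $I$ was rejected, $\Omega$ fills at least half of $R_I$. It therefore fills a fraction at least $2^{-d-1}$ of the box with sides $2h_i$ that contains $R_I\cup R_I^+$. So the sets $R_I^+$ of the rejected tiles cover a volume of at most $CS_x$.

On the rest of $G_x$, the sum of $w_I\mathbf 1_{R_I^+}$ over accepted tiles is at least one. That part has volume at most $S_x$. ∎

The next lemma takes the place of Stone's cone argument.

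**Lemma 2.1.3.** *For the subfamily $\mathcal A$ of Lemma 2.1.2,*
$$S:=\sum_{I\in\mathcal A}\mu(x_I)\,w_I\operatorname{vol}R_I\le C\kappa^{-d}\nu(\mathbb R^d).$$

*Proof.* Put $\sigma_I=\mu(x_I)w_I/\nu(V_I)$, so that $S=\sum_I\sigma_I\nu(V_I)\operatorname{vol}R_I$. We say that $I\in\mathcal A$ is *active* at $(y,t)$ if $y\in V_I$ and $t\in E_I$. Let $Z(y,t)$ be the sum of $\sigma_I$ over the active tiles. Then
$$\int_T\int Z\,d\nu\,dt\ge S/2. \tag{2.5}$$

We have $Z^2\le2\sum\sigma_I\sigma_J$, where the sum is over ordered pairs of active tiles with $(x_J-y)_1\le(x_I-y)_1$. Such a pair is of the *first kind* if $x_J\in H_t(x_I,y)$, and of the *second kind* otherwise. We bound the contribution of each kind to $\int_T\int\sum\sigma_I\sigma_J\,d\nu\,dt$.

*Pairs of the first kind.* Fix $I$ and $t\in E_I$. The sum of $\nu(y)\sigma_J$, over all $y$ and $J$ that give a pair of the first kind, is at most
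$$\sum_{\substack{J:\ t\in E_J\\ x_J\in H_t(x_I,V_I)}}\sigma_J\nu(V_J)=\sum_{z\in H_t(x_I,V_I)}\mu(z)F_z(t)\le2\nu(V_I).$$
The last step uses $F_z\le2$ and (2.4). We multiply by $\sigma_I$, integrate over $E_I$ and sum over $I$. These pairs contribute at most $2S$.

*Pairs of the second kind.* Fix $J$ and $y\in V_J$. Let $b=(x_J-y)_1$, and let $h_i$ be the sides of $R_J$. Fix also an atom $x$ of $\mu$ with $x-y\in\Gamma$ and $\alpha_x:=(x-y)_1\ge b$.

Suppose that at $(y,t)$ there is a pair $(I,J)$ of the second kind with $x_I=x$. By (2.3) we have $0\prec_tx_J-y$, so the relation $x_J-y\prec_t\frac12(x-y)$ must fail. Hence either $\alpha_x\le2b$, or for some $i$,
$$0<t_i-\zeta(x-y)_i\le\frac{2b}{\alpha_x}\,\xi_t(x_J-y)_i\le\frac{16b}{\alpha_x}h_i.$$
In both cases, the set of such $t\in R_J$ has volume at most $16d\,(b/\alpha_x)\operatorname{vol}R_J$.

At a given $(y,t)$, at most $3^d$ tiles with $x_I=x$ are active. Indeed, (2.3) determines $a$ and leaves at most three choices for each side length, and the side lengths and $t$ determine the box. Each of these tiles has $\sigma_I\le\mu(x)/\mu(B(x,\kappa\alpha_x/2))$. So for our fixed $J$ and $y$, the integral over $t$ of the sum of the relevant $\sigma_I$ is at most
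$$C\operatorname{vol}R_J\sum_x\frac{b}{\alpha_x}\cdot\frac{\mu(x)}{\mu(B(x,\kappa\alpha_x/2))}. \tag{2.6}$$

For $l\ge0$, the atoms in this sum with $2^lb\le\alpha_x<2^{l+1}b$ lie in a cube of side $2^{l+2}b$. We divide them into at most $C\kappa^{-d}$ groups of diameter at most $\kappa2^{l-1}b$. A group is contained in $B(x,\kappa\alpha_x/2)$ for each of its members $x$, so it adds at most $2^{-l}$ to the sum. Hence (2.6) is at most $C\kappa^{-d}\operatorname{vol}R_J$. We multiply by $\nu(y)\sigma_J$ and sum over $y\in V_J$ and over $J$. Pairs of the second kind contribute at most $C\kappa^{-d}S$.

By (2.5) and the Cauchy–Schwarz inequality,
$$S^2/4\le\nu(\mathbb R^d)\operatorname{vol}T\int_T\int Z^2\,d\nu\,dt\le C\kappa^{-d}\nu(\mathbb R^d)\,S.$$
Since $S$ is finite, the lemma follows. ∎

**Corollary 2.1.4.** *With $dA$ denoting Lebesgue measure on the matrices with entries in $[-1,1]$,*
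$$\int\mu\{x:A\text{ is heavy for }x\}\,dA\le C\kappa^{-d}\nu(\mathbb R^d).$$

*Proof.* Fix the last $d-1$ columns. For every finite family of tiles, Lemmas 2.1.2 and 2.1.3 give $\sum_x\mu(x)\operatorname{vol}G_x\le C\kappa^{-d}\nu(\mathbb R^d)$. Let the family increase to the countable family of all tiles. By Lemma 2.1.1, the increasing sets $G_x$ eventually contain each $t$ that is heavy for $x$. We pass to the limit and then integrate over the last $d-1$ columns. ∎

## 2.2 From Shears to Rotations

Let $\mu,\nu$ be finite Borel measures and $\lambda>0$. We call $(x,Q)\in\mathbb R^d\times O(d)$ *$\lambda$-bad* if there is a $\kappa$-regular set $K$ with
$$\nu(x+Q^{-1}K)>\lambda\,\mu(x+Q^{-1}K).$$
The set $K$ may depend on both $x$ and $Q$. For measures with finite support, it is enough to test the smallest solid sets containing a ball $B(0,\kappa r)$ and some of the points $Q(y-x)$, with $y$ an atom of $\nu$. Badness is then a semialgebraic, hence Borel, condition on $x$, $Q$, the atoms and their masses.

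We will need the Bartlett decomposition (see [13]). A matrix with iid standard normal entries has the law of $M'Q$, where $Q$ is uniformly random and $M'$ is independent of $Q$. The matrix $M'$ has a continuous positive density on the lower triangular matrices with positive diagonal.

**Theorem 2.2.1 (Maximal inequality).** *Let $\mu,\nu$ be finite Borel measures on $\mathbb R^d$, $0<\kappa\le1$ and $\lambda>0$. The $\lambda$-bad pairs are contained in a Borel set whose measure under $\mu\times\mathrm{Haar}$ is at most*
$$\frac{C\kappa^{-d}}{\lambda}\,\nu(\mathbb R^d).$$

*Proof.* We first suppose that both measures have finite support. By scaling $\nu$ we may take
$$\lambda=1+2d\cdot2^dd!\,(3^{d+1}+1).$$
The atoms with $\mu(x)<\nu(x)$ have total $\mu$-measure at most $\nu(\mathbb R^d)$, so we may ignore them. We also ignore the null set of $Q$ for which $Q(x-y)$ has a zero coordinate for some distinct atoms $x,y$.

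Let $(x,Q)$ be bad, as witnessed by $D=x+Q^{-1}K$. Then $\nu(D\setminus\{x\})>(\lambda-1)\mu(D)$. To each atom $y\ne x$ of $\nu$ in $D$ we assign two signed permutation matrices. The first, $P$, makes the coordinates of $PQ(x-y)$ positive and nondecreasing. The second, $P'$, is taken from a fixed list of $2d$ matrices and satisfies $P'(x-y)\in\Gamma$. For some pair $(P,P')$, the set $U$ of atoms assigned to it satisfies
$$\nu(U)>(3^{d+1}+1)\mu(D). \tag{2.7}$$
It suffices to treat each pair $(P,P')$ separately. We replace $Q$ by $PQP'^{-1}$, which is again uniformly random, $K$ by $PK$, and the measures by their images under $P'$. So we may assume that $P$ and $P'$ are the identity.

Let $\mathcal M$ be the set of lower triangular matrices with diagonal entries in $[\frac14,\frac12]$ and entries below the diagonal in $[-\frac1{4d},0]$. We claim that $A=MQ$ is heavy for $x$, for every $M\in\mathcal M$.

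The entries of $A$ lie in $[-1,1]$. If $0<u_1\le\dots\le u_d$, then $(Mu)_i\ge\frac14u_i-\frac{d-1}{4d}u_i>0$. Hence $A(x-y)>0$ for $y\in U$. Also, $Mv>0$ implies $v>0$, by induction on the coordinates.

Write $A=A_t$, and let $z\in H_t(x,y)$ with $y\in U$. Then $A(z-y)>0$ and $A(x-z)>0$, and therefore
$$0<Q(x-z)<Q(x-y).$$
Since $K$ is solid, $z\in D$. Since $K$ is $\kappa$-regular, $B(x,\kappa r_U)\subseteq D$. So (2.7) implies (2.2), which proves the claim.

Now let $M$ be uniform on $\mathcal M$ and independent of $Q$. Its law is at most $C$ times the law of $M'$. The law of $MQ$ is therefore at most $C$ times the Gaussian law, and so has density at most $C$. Corollary 2.1.4 gives the theorem for finite supports.

For general measures, let $q_j$ be a Borel map on $B(0,j)$ with finite range and $\|q_j(x)-x\|\le1/j$. Let $\mu_j,\nu_j$ be the images under $q_j$ of the restrictions of $\mu,\nu$ to $B(0,j)$.

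Suppose that $(x,Q)$ is bad, as witnessed by $D=x+Q^{-1}K$. We may assume that $K$ is compact: by inner regularity, we can replace it by the smallest solid set containing $B(0,\kappa r)$ and a suitable compact subset of $K$. A sum of solid sets is solid, so $K_j=K+B(0,2/j)$ is $\kappa$-regular. Put $D_j=q_j(x)+Q^{-1}K_j$. For large $j$,
$$\nu_j(D_j)\ge\nu(D),\qquad\mu_j(D_j)\le\mu(D+B(0,4/j)),$$
and the last quantity tends to $\mu(D)$. So $(q_j(x),Q)$ is $\lambda$-bad for $\mu_j,\nu_j$ for all large $j$. The finite case and Fatou's lemma complete the proof. ∎

**Theorem 2.2.2 (Differentiation in almost every basis).** *Let $\mu$ be a finite Borel measure on $\mathbb R^d$ and $f\in L^1(\mu)$. For almost every rotation $Q$, the following holds at $\mu$-almost every $x$. For every $\kappa\in(0,1]$,*
$$\lim_{\delta\to0}\ \sup_K\ \frac1{\mu(x+Q^{-1}K)}\int_{x+Q^{-1}K}|f-f(x)|\,d\mu=0, \tag{2.8}$$
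*where the supremum is over all $\kappa$-regular sets $K\subseteq B(0,\delta)$.*

*Proof.* We only consider $x$ in the support of $\mu$, where the denominators are positive. Fix $\kappa$ and $\lambda>0$. Let $h$ be continuous with compact support, and put $d\nu=|f-h|\,d\mu$.

If $(x,Q)$ is not $\lambda$-bad and $|f(x)-h(x)|\le\lambda$, then the limit in (2.8) is at most $2\lambda$. By Theorem 2.2.1 and Markov's inequality, the pairs where the limit exceeds $2\lambda$ have outer measure at most $(C\kappa^{-d}+1)\lambda^{-1}\int|f-h|\,d\mu$. This can be made arbitrarily small, so these pairs form a null set. We take the union over rational $\lambda$ and $\kappa$ and apply Fubini's theorem. ∎

# 3. $k$-NN with Randomly Rotated Monotone Distances

In this chapter we apply these theorems to classification. We first consider distances that are independent of the sample, and then distances that depend on the sample points.

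## 3.1 Consistency for Almost Every Rotation

**Lemma 3.1.1.** *Let $\rho$ be a monotone distance satisfying (1.2), and let $0<\delta\le1$. Suppose that $s\le\rho(u)$ for some $u$ with $\|u\|<\kappa\delta$. Then each of the sets $K^-=\{\rho<s\}$ and $K^+=\{\rho\le s\}$ is contained in $B(0,\delta)$, and is empty, equal to $\{0\}$, or $(\kappa/2)$-regular.*

*Proof.* Let $K$ be one of these sets. It is solid because $\rho$ is monotone. If $v\in K$, then $\rho(v)\le\rho(u)$, so (1.2) gives $\kappa\min\{\|v\|,1\}\le\|u\|<\kappa\delta$. Thus $\|v\|<\delta$.

Suppose that $r=\sup_{v\in K}\|v\|$ is positive, and take $v\in K$ with $\|v\|>r/2$. By (1.2), $\rho<\rho(v)$ on $B(0,\kappa r/2)$. So this ball lies in $K$. ∎

The passage from differentiation to consistency follows Devroye [6] and Cérou and Guyader [2].

**Theorem 3.1.2.** *For every distribution on $\mathbb R^d\times\{0,1\}$, almost every rotation $Q$ has the following property. Let $\mathcal F$ be any bounded family of monotone distances. Let $\rho_n\in\mathcal F$ depend on the query and on a random variable $V$ that is independent of the labelled sample and of $(X,Y)$. Then $k$-NN with $\rho_n\circ Q$ is consistent, and it is strongly consistent if $k/\log n\to\infty$.*

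*The exceptional set of rotations does not depend on $\mathcal F$, $(\rho_n)$ or $(k_n)$.*

*Proof.* Fix a rotation given by Theorem 2.2.2 for $f=\eta$. Fix a query $x$ in the support of $\mu$ at which (2.8) holds, and let $\varepsilon>0$. Choose $\delta\le1$ so that the supremum in (2.8), over $(\kappa/2)$-regular sets, is at most $\varepsilon$. We condition on $V$, so that $\rho=\rho_n$ is fixed.

Order the pairs $(\rho(Q(X_i-x)),U_i)$ lexicographically, and let $(s,\theta)$ be the $(k+1)$-th. The hypothesis of Lemma 3.1.1 is a condition on $s$ alone. It holds whenever at least $k+1$ sample points are at Euclidean distance less than $\kappa\delta$ from $x$. By Hoeffding's inequality, it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ does not depend on $\rho$.

Given $(s,\theta)$, the $k$ nearest labelled points, taken in random order, are iid. Their common law is that of one sample point, conditioned on its pair preceding $(s,\theta)$. With $D^\pm=x+Q^{-1}K^\pm$, the law of their location is proportional to
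$$(1-\theta)\,\mu|_{D^-}+\theta\,\mu|_{D^+}.$$
When Lemma 3.1.1 applies, we have $\int_{D^\pm}|\eta-\eta(x)|\,d\mu\le\varepsilon\mu(D^\pm)$. This is trivial if $D^\pm$ is empty or equals $\{x\}$. The conditional mean of each of the $k$ labels is then within $\varepsilon$ of $\eta(x)$. By Hoeffding's inequality again, for large $n$,
$$\mathbb P(|\eta_n(x)-\eta(x)|>2\varepsilon)\le2e^{-2k\varepsilon^2}+e^{-cn}.$$

Hence $\eta_n(x)\to\eta(x)$ in probability for $\mu$-almost every $x$. If $k/\log n\to\infty$, the bound is summable and the convergence is almost sure. Both conclusions follow from Fubini's theorem, dominated convergence and (1.1). ∎

**Corollary 3.1.3.** *Let $0<p\le\infty$. Draw one rotation $Q$, independently of the data, from any law that has a density with respect to Haar measure. Then $k$-NN with the distance $\|Q(x-y)\|_p$ is universally consistent, and strongly universally consistent if $k/\log n\to\infty$.*

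*Proof.* We apply Theorem 3.1.2 and Example 1.2.3 conditionally on $Q$. ∎

In particular, $Q$ may be drawn from an arbitrarily small neighbourhood of the identity.

## 3.2 Distances that Depend on the Sample

Hatko ([8], Section 3.4) pointed out a difficulty with distances that depend on the sample: exchanging the query with a sample point, as in Stone's proof, changes the distance. Theorem 2.2.1 avoids this, because it covers all regular sets at once.

In this section $Q$ is uniformly random, and $(Q,V)$ is independent of the labelled sample and of $(X,Y)$. We let $\mathcal F$ be a bounded family of monotone distances, and let $\rho_n\in\mathcal F$ be any function of $X,X_1,\dots,X_n,Q$ and $V$.

**Lemma 3.2.1.** *There are a constant $c$ and a sequence $\varepsilon_n\to0$ such that, for every Borel function $f:\mathbb R^d\to[0,1]$ and every $\lambda>0$,*
$$\mathbb E\Big[\sum_{i=1}^nW_{ni}f(X_i)\Big]\le2\lambda+\frac c\lambda\,\mathbb E[f(X)]+\varepsilon_n.$$

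*Proof.* Put $X_0=X$. We apply Theorem 2.2.1, with constant $\kappa/2$, to the measures $\sum_{i=0}^n\delta_{X_i}$ and $\sum_{i=0}^nf(X_i)\delta_{X_i}$. The expected number of indices $i$ for which $(X_i,Q)$ is $\lambda$-bad is at most $c(n+1)\mathbb E[f(X)]/\lambda$. By exchangeability, $(X,Q)$ is bad with probability at most $c\,\mathbb E[f(X)]/\lambda$.

Let $\varepsilon_n$ be the probability that fewer than $k$ sample points are at Euclidean distance less than $\kappa$ from $X$. Since $X$ is almost surely in the support of $\mu$ and $k/n\to0$, the law of large numbers gives $\varepsilon_n\to0$, as in [5].

Suppose that neither of these two events occurs. Let $s$ be the $k$-th smallest of the numbers $\rho_n(Q(X_i-X))$, $1\le i\le n$. Let $N^-$ and $N^+$ be the sets of indices for which this number is $<s$ and $\le s$ respectively. Lemma 3.1.1 applies with $\delta=1$. If one of the sets $K^\pm$ equals $\{0\}$, we replace it by a ball small enough to contain the same sample points. As $(X,Q)$ is not bad,
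$$\sum_{i\in N^\pm}f(X_i)\le\lambda(|N^\pm|+1).$$
The left side is therefore at most $2\lambda|N^\pm|$, including when $N^\pm$ is empty.

The tiebreakers select each index in $N^+\setminus N^-$ with the same probability $\theta$, where $k=(1-\theta)|N^-|+\theta|N^+|$. So the expectation of $\sum_iW_{ni}f(X_i)$ over the tiebreakers is at most $2\lambda$. On the two excluded events the sum is at most one. ∎

**Theorem 3.2.2.** *Let $\mathcal F$ be a bounded family of monotone distances and let $Q$ be a uniformly random rotation. Let $\rho_n\in\mathcal F$ be chosen in any way from the query, the unlabelled sample, $Q$ and $V$, where $(Q,V)$ is independent of the data. Then $k$-NN with $\rho_n\circ Q$ is universally consistent.*

*Proof.* We follow Stone [16], with Lemma 3.2.1 in place of his first condition. Let $h:\mathbb R^d\to[0,1]$ be uniformly continuous, and put $f=|\eta-h|$. Then
$$|\eta_n(X)-\eta(X)|\le\Big|\sum_iW_{ni}(Y_i-\eta(X_i))\Big|+\sum_iW_{ni}|h(X_i)-h(X)|+\sum_iW_{ni}f(X_i)+f(X).$$
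The weights do not depend on the labels, so the first term has second moment at most $1/(4k)$.

For each $\delta\in(0,1]$, with probability tending to one there are $k$ sample points at Euclidean distance less than $\kappa\delta$ from $X$. By Lemma 3.1.1, all the selected neighbours then lie in $B(X,\delta)$. So the expectation of the second term tends to zero.

By Lemma 3.2.1,
$$\limsup_n\mathbb E|\eta_n(X)-\eta(X)|\le2\lambda+(c/\lambda+1)\,\mathbb E[f(X)].$$
We can make $\mathbb E[f(X)]$ arbitrarily small by the choice of $h$, and then let $\lambda\to0$. The result follows from (1.1). ∎

The variable $V$ may contain a second labelled sample, on which $p$ and the coordinate weights are tuned separately for each query.

# 4. Necessity of the Conditions

In this chapter we show that consistency can fail without monotonicity, without boundedness, or without the rotation. In the last case we locate the threshold for failure.

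## 4.1 Stars and Inconsistency

Let $S\subseteq\mathbb R^d\setminus\{0\}$ be finite. We call $s\in S$ a *spoke* for $\rho$ if $\rho(s)<\rho(s-s')$ for every other $s'\in S$. We call $S$ a *star* if all its points are spokes. The following construction adapts to a random distance the one that goes back to Preiss, as developed by Pestov [14].

**Lemma 4.1.1.** *Let $\rho$ be a continuous distance, let $Q$ be a random rotation with any law (possibly constant), and let $c>0$. Suppose that for all $N$ and $r>0$ there is an $N$-point set $S\subseteq B(0,r)\setminus\{0\}$, each point of which is a spoke for $\rho\circ Q$ with probability at least $c$. Then for every sequence $(k_n)$ as above, there is a distribution with Bayes error zero for which $k$-NN with $\rho\circ Q$ has $\limsup_n\mathbb E[L_n]\ge c/3$.*

*Proof.* We will choose such sets $S_j\subseteq B(0,r_j)$, of size $N_j$, with $r_1=1$ and $r_{j+1}\le r_j/2$. We draw digits $s_1,s_2,\dots$ in turn. The digit $s_j$ is $0$ with probability $4^{-j}$, and is otherwise uniform on $S_j$. After the first zero, all digits are zero. Put $X=\sum_js_j$, with $Y=1$ if a zero occurs and $Y=0$ otherwise. Then $\mathbb P(Y=0)\ge2/3$. Each string of $j$ nonzero initial digits has probability $m_j=\prod_{l\le j}(1-4^{-l})/N_l$.

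At step $j$ we first choose $n_j>n_{j-1}$ with $n_j4^{-j}m_{j-1}\ge jk_{n_j}$. Next we choose $N_j$ with $n_jm_j\le1/j$, and then $S_j$. Let $2\delta_j$ be the smallest gap between two points of any one of the sets $S_l\cup\{0\}$, $l\le j$. By continuity, we can take $r_{j+1}<\delta_j/4$ so small that the following hold.

1. For each $s\in S_j$, with probability at least $c/2$ we have $\rho(Q(s+e))<\rho(Q(s-s'+e'))$ for all other $s'\in S_j$ and all $e,e'\in B(0,4r_{j+1})$.
2. We have $\rho(e)<\rho(v)$ whenever $\|e\|\le2r_{j+1}$ and $\delta_j\le\|v\|\le4$.

Two points whose first $j$ digits are not all equal are at least $\delta_j$ apart. So $X$ determines $Y$, and the Bayes error is zero.

Let $j\ge2$. Suppose that the query has $Y=0$ and that the event in (1) holds for its digit $s_j$. This has probability at least $c/3$. The atom $z=s_1+\dots+s_{j-1}$ has label $1$ and mass $4^{-j}m_{j-1}$. By (1) at step $j$ and (2) at step $j-1$, it is strictly closer to the query than every other point that does not share the query's first $j$ digits.

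In a sample of size $n_j$, the probability that some point shares those digits is at most $1/j$. The number of sample points at $z$ is binomial with mean at least $jk_{n_j}$, so it is at least $k_{n_j}$ with probability tending to one. When no point shares the digits and $z$ occurs at least $k_{n_j}$ times, the query is misclassified. ∎

## 4.2 Necessity of Monotonicity and Boundedness

**Example 4.2.1.** There is a continuous quasinorm on $\mathbb R^2$ for which randomly rotated $k$-NN is not universally consistent. Let $N_m=4^{4^m}$, and define
$$\phi(\theta)=2+\sum_{m\ge1}N_m^{-1/2}\cos(N_m\theta),\qquad\rho(u)=\|u\|\,\phi(\arg u).$$
Then $\rho$ is even and homogeneous, and $\|u\|\le\rho(u)\le3\|u\|$.

Put $h_m=\pi/N_m$. A shift by $h_m$ reverses the sign of the $m$-th term and does not change the later terms. The earlier terms change by $O(N_{m-1}^{1/2}/N_m)$ in total. Hence
$$\phi(\theta+h_m)=\phi(\theta)-2N_m^{-1/2}\cos(N_m\theta)+O(N_m^{-7/8}).$$
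The point $s_m=(\cot h_m,1)$ has argument $h_m$. For $l\ne m$, the vector $s_m-s_l$ is horizontal and has length at least $(1-O(N_m^{-3/4}))\|s_m\|$.

Suppose that $m$ is large and that $Q$ turns the plane through an angle $\theta$ with $\cos(N_m\theta)\ge1/2$. Then for all $l\neq m$,
$$\rho(Qs_m)=\|s_m\|\,\phi(\theta+h_m)<\|s_m-s_l\|\,\phi(\theta)=\rho(Q(s_m-s_l)).$$
These $Q$ have Haar measure $1/6$ in $O(2)$. So Lemma 4.1.1 applies to rescaled finite sets of the points $s_m$.

**Example 4.2.2.** Let $X$ be uniform on the unit disc, with $Y=1$ exactly when $\|X\|\le1/2$. Consider the monotone norms $\rho_n(u)=|u_1|+\varepsilon_n|u_2|$, similar to those in [8], Section 3.5. If $\varepsilon_n\to0$ fast enough, then with probability tending to one they select the same neighbours as $|u_1|$. On every chord of the disc, label $1$ occupies at most half the length. So a rule that sees only one coordinate of $QX$ has error at least $\mathbb P(Y=1)=1/4$, whatever $Q$ is. The Bayes error is zero, and hence boundedness cannot simply be omitted.

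## 4.3 The Threshold for Consistency without a Rotation

Let $g:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $g(L)\le(1-\gamma)L$ for some $\gamma\in(0,1)$. Put $\varphi(t)=e^{g(\log(1/t))}$ for $0<t\le1$, and $\varphi(t)=1$ for $t>1$. We define
$$f(t)=t\varphi(t),\qquad f(0)=0,\qquad\rho_g(u)=\sum_{i=1}^df(|u_i|).$$
If $g$ is bounded, then $\rho_g$ is Lipschitz, like the distances of [8], Chapter 4. If $g(L)=(1-p)L$, then $\rho_g=\|\cdot\|_p^p$ near the origin.

The function $\varphi$ is nonincreasing and $f(t)/t^\gamma$ is nondecreasing. For $0<u\le v$ this gives
$$\gamma u\varphi(v)\le f(v)-f(v-u)\le u\varphi(v)\le f(u). \tag{4.1}$$
Thus $\rho_g$ defines a complete separable metric. By Example 1.2.3, every $\rho_g$ gives a universally consistent rule after a random rotation.

We use the following result from [3] (see also [14]). Suppose that in a complete separable metric space there are $r>0$ and $N$ with this property: any family of closed balls of radii less than $r$ that have a common point, and none of which contains the centre of another, has at most $N$ members. Then $k$-NN with random tiebreaking is universally consistent.

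**Theorem 4.3.1.** *Let $d\ge2$. Then $k$-NN with $\rho_g$, without a rotation, is universally consistent if and only if $g(L)=O(L^\beta)$ as $L\to\infty$, for some $\beta<1$.*

*Proof.* Suppose first that the growth condition holds. After increasing $\beta$, we may assume that $g(L)\le L^\beta$ for $L>L_0$, where $L_0\ge1$. Consider a family of at least two balls as above, with radii less than one. If we translate the common point to $0$, the centres form a star in $[-1,1]^d$. So it suffices to bound the size of such stars.

Suppose that there are arbitrarily large ones. By the pigeonhole principle, symmetry and Ramsey's theorem, for every $N$ there is a star $x^1,\dots,x^N$ in $[0,1]^d$ with these properties:

- The first coordinate $a_j$ of $x^j$ is its largest, and $a_1\ge\dots\ge a_N>0$.
- For each coordinate $c$, the inequality $x^i_c>2x^j_c$ holds either for all $j<i$ or for none.

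For $j<i$, consider the contribution of each coordinate to the positive number $\rho_g(x^j-x^i)-\rho_g(x^j)$. By (4.1), the first coordinate contributes at most $-\gamma a_i\varphi(a_j)$. A coordinate with $x^i_c\le2x^j_c$ contributes at most zero. Any other coordinate has $x^i_c\le2^{-(N-i)}a_N$, and contributes at most $2^{-\gamma(N-i)}f(a_N)$. Hence
$$\gamma\,a_{j+1}\varphi(a_j)<d\,2^{-\gamma(N-j-1)}f(a_N).$$
If $N$ is large and $j\le J:=\lfloor N/2\rfloor$, it follows that $e\,a_{j+1}\varphi(a_j)\le f(a_N)$.

Put $L=\log(1/a_N)$ and $D_j=\log(a_j/a_N)\in[0,L]$. Taking logarithms, we find
$$1+D_{j+1}\le g(L)-g(L-D_j)\qquad(j\le J).$$
In particular $L>0$. By concavity, the right side is at most $D_jg(L)/L$. Iterating gives
$$1\le L\,(g(L)/L)^J.$$
The right side is at most $L^{1-J(1-\beta)}$ if $L>L_0$, and at most $L_0(1-\gamma)^J$ otherwise. Both are less than one for large $J$, which is a contradiction.

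Now suppose that the growth condition fails. We construct stars in which one coordinate decreases while another increases, as Le Donne and Rigot [10] did for power functions. Fix $N$ and put $\varepsilon=1/(N+1)$. There are arbitrarily large $L$ with $g'(L)\ge L^{-\varepsilon}$, since otherwise $g(L)=O(L^{1-\varepsilon})$. For such an $L$ and $1\le j\le N$, put
$$b=e^{-L},\qquad D_j=L^{1-j\varepsilon},\qquad a_j=be^{D_j},\qquad b_j=f^{-1}(4^jf(b)),$$
and let $x^j=(a_j,b_j,0,\dots,0)$.

By concavity, $g(L)-g(L-D_j)\ge L^{-\varepsilon}D_j$. So $a_i\varphi(a_j)\le f(b)$ for $j<i$. By (4.1),
$$\rho_g(x^j-x^i)\ge f(a_j)-f(b)+(4^i-4^j)f(b)>f(a_j)+4^jf(b)=\rho_g(x^j).$$
As $L\to\infty$, the ratios $a_j/a_i$ and $a_j/b$ tend to infinity, and hence so do $f(a_j)/f(a_i)$ and $f(a_j)/f(b)$. For large $L$ we therefore have $\rho_g(x^j)\ge\rho_g(x^i)$, and the points form a star. They all tend to $0$ as $L\to\infty$. Lemma 4.1.1, with $Q$ the identity, completes the proof. ∎

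For example, $g(L)=\sqrt{1+L}-1$ gives a distance that is not Lipschitz near the origin and is universally consistent without a rotation. With $g(L)=(1-p)L$, the small stars in the proof are stars for $\ell^p$. So Lemma 4.1.1 shows directly that $k$-NN with $\ell^p$ is not universally consistent for $p<1$ and $d\ge2$. This confirms Hatko's suspicion that the range $0<p<1$ should not appear in Problem 11.4 of [7]. By rotating the example, we also see that every rotation is exceptional in Theorem 3.1.2 for some distribution.

# 5. Future Prospects

The following questions remain open.

- The constant in Theorem 2.2.1 grows with the eccentricity of the sets. We do not know whether randomly rotated $k$-NN with $\ell^{p_n}$ is universally consistent for every sequence $p_n\to0$.
- Example 4.2.1 shows that some assumption on a quasinorm is needed, but that quasinorm is very irregular. It would be interesting to know whether a random rotation suffices for every semialgebraic quasinorm.
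- For a given distribution, we have shown only that the exceptional rotations form a null set. Their possible Hausdorff dimension remains to be determined.
- Strong consistency was proved when $k/\log n\to\infty$. We do not know whether $k\to\infty$ is enough.
- Our results are asymptotic. Whether a small random rotation preserves the gains in accuracy observed with quasinorms should be tested on datasets.
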